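# A Short Proof of the Detection Rates in Sequential Invariant Causal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfister, Bühlmann and Peters proposed two resampling tests, the decoupled test and the combined test, for deciding whether a linear regression stays invariant along a sequence of observations. Their main theorems give the rates at which these tests detect changes in the regression coefficients and in the noise variance. We give a short, self-contained proof of both theorems. On the event that the block-wise Gram matrices are close to their means, each observed statistic exceeds its value on one resample. A Chernoff bound and Markov's inequality finish the argument. The proof also yields an exponential finite sample bound on the type II error. This bound holds for any number of resamples, allows overlapping environments, and reduces the cost of many environments from a power of their number to the square root of its logarithm.

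## 1 Introduction

Interventions that do not act directly on a response leave its conditional distribution given its direct causes unchanged. Invariant causal prediction (Peters et al., 2016) turns this into a method: test each candidate set of predictors for invariance, and intersect the accepted sets. The level of the tests protects against false discoveries. Their power determines whether anything is discovered.

Pfister, Bühlmann and Peters (2019), cited below as PBP, extended the method to ordered data with unknown environments. They compare regressions on many blocks of time points and calibrate the largest discrepancy by the simulation method of Shah and Bühlmann (2018). Consider $m$ blocks, each of size at least $r$, under a moment condition indexed by $k$. Theorem 4.1 of PBP states that the decoupled test detects shifts in coefficients or variance of larger order than $m^{1/k}/\sqrt r$. Their Theorem 4.2 treats the combined test, a relative of the test of Chow (1960), for which the coefficient shift enters squared.

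### 1.1 Contribution and relation to other work

We prove both theorems under the original hypotheses. The proof in PBP uses four propositions, two representation lemmas and two auxiliary results. It bounds moments term by term, separately under the null hypothesis and the alternative, and obtains lower bounds from the Paley–Zygmund inequality and a case distinction. We are not aware of another proof.

Here, the predictors, the true noise and one simulated noise vector form the columns of a single matrix. One concentration estimate for its Gram matrices serves all three underlying statistics, on the data and on the resample alike. The comparison of the statistics is then deterministic. We need no moments of least squares estimators and no convergence of quantiles.

The argument also settles three points in the original proof (all numbering refers to the arXiv version).

- The proof of Theorem D.1 in PBP needs a negative moment of a smallest eigenvalue, while the hypothesis concerns positive moments. We use positive moments only.
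- Lemma C.4 in PBP divides by the norm of the scaled residuals, where the unscaled norm is required. We bound the latter.
- Case 1 in the proof of Proposition C.3 in PBP does not exclude that the variance shift cancels the coefficient shift. We order the two blocks so that both contributions are nonnegative.

The individual tools are known. From PBP we keep the cancellation of the pooled fit, rederived in (2.2), and the use of two blocks lying in different segments. Controlling a resampling threshold by Markov's inequality goes back at least to Hoeffding (1952). Reductions to a single resample appear in Dobriban (2022) and in Kim and Schrab (2023). Lemma A.1 is the usual Bernstein argument for products of Gaussian variables (Vershynin, 2018, Sections 2.7–2.8), which we prove in full. The closest finite sample result we know is due to Mey and Castro (2024). They obtain a bound of the same shape as (3.3) for a different test, based on residual sums of squares, with known environments of two types and independent Gaussian covariates.

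Section 2 defines the tests, Section 3 states the results and Section 4 summarizes. Appendix A contains the proofs.

## 2 Tests based on scaled residuals

Fix a candidate set $S$ of $p\ge1$ predictors and omit it from the notation. The data are $\mathbf Y\in\mathbb R^n$ and $\mathbf X\in\mathbb R^{n\times p}$, with rows $Y_t$ and $X_t$. As in PBP, an intercept is represented by a constant column of $\mathbf X$. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Test statistics

A subscript $h\subseteq[n]$ selects the rows in $h$. For $y\in\mathbb R^n$ put

$$
G_h=\frac{\mathbf X_h^\top\mathbf X_h}{|h|},\qquad
\hat\beta_h(y)=G_h^{-1}\frac{\mathbf X_h^\top y_h}{|h|},\qquad
v_h(y)=\frac{\|y_h-\mathbf X_h\hat\beta_h(y)\|^2}{|h|}.
$$

The scaled residuals of $y$ are $R=(y-\mathbf X\hat\beta_{[n]}(y))/\rho$, where $\rho^2=n\,v_{[n]}(y)$. For disjoint $e,f\subseteq[n]$, the statistics of PBP are

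$$
\begin{aligned}
T^1_{e,f}(y)&=\sqrt n\,\|\hat\beta_e(R)-\hat\beta_f(R)\|,\\
T^2_{e,f}(y)&=\frac{v_e(R)}{v_f(R)}-1,\\
T^3_{e,f}(y)&=\frac{\|R_e-\mathbf X_e\hat\beta_f(R)\|^2}{|e|\,v_f(R)}-1 .
\end{aligned}\tag{2.1}
$$

We have inserted a factor $\sqrt n$ in $T^1$, which does not change the test. An undefined pairwise statistic is set to zero.

Linearity gives $\hat\beta_h(R)=(\hat\beta_h(y)-\hat\beta_{[n]}(y))/\rho$ and $v_h(R)=v_h(y)/\rho^2$. Hence, with $\Delta=\hat\beta_e(y)-\hat\beta_f(y)$,

$$
T^1_{e,f}(y)=\frac{\|\Delta\|}{\sqrt{v_{[n]}(y)}},\qquad
T^2_{e,f}(y)=\frac{v_e(y)}{v_f(y)}-1,\qquad
T^3_{e,f}(y)=T^2_{e,f}(y)+\frac{\Delta^\top G_e\Delta}{v_f(y)} .\tag{2.2}
$$

The last identity is Pythagoras' theorem, since $y_e-\mathbf X_e\hat\beta_e(y)$ is orthogonal to $\mathbf X_e\Delta$.

### 2.2 Scaled residual tests

Let $\mathcal E$ be a deterministic collection of nonempty subsets of $[n]$, called environments. For $\ell\in\{1,2,3\}$ set

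$$
T_\ell(y)=\max\{|T^\ell_{e,f}(y)|:\ (e,f)\in\mathcal E\times\mathcal E,\ e\cap f=\varnothing\}.
$$

Draw $\mathbf Z^{(1)},\dots,\mathbf Z^{(B)}$ i.i.d. from $\mathcal N(0,\mathrm{Id}_n)$, independently of the data. For $\alpha\in(0,1)$, the test $\varphi^\alpha_{\ell,B}$ equals one (rejects) if $T_\ell(\mathbf Y)$ exceeds the $\lceil B(1-\alpha)\rceil$-th of the values $T_\ell(\mathbf Z^{(1)}),\dots,T_\ell(\mathbf Z^{(B)})$ in increasing order. Otherwise it equals zero. The decoupled and combined tests are

$$
\varphi_{\mathrm{dec},B}=\max\{\varphi^{\alpha/2}_{1,B},\,\varphi^{\alpha/2}_{2,B}\},\qquad
\varphi_{\mathrm{comb},B}=\varphi^{\alpha}_{3,B}.
$$

The two parts of the decoupled test may use the same or independent resamples.

## 3 Detection rates

### 3.1 Asymptotic change point model

**Assumption 1 (Gaussian change point model).** *The set $[n]$ is partitioned into unknown segments $I_1,\dots,I_{L+1}$. Within each segment, the vectors $(Y_t,X_t)$ are i.i.d. with a possibly degenerate normal distribution.*

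The numbers $p$ and $L$ are fixed. The segments, the distributions and the collection $\mathcal E=\mathcal E_n$ may depend on $n$. Assumption 1 is implied by Assumptions 2 and 3 of PBP.

For $t\in I_i$ let $\Sigma_i=\mathbb E(X_t^\top X_t)$, and let $\beta_i$ and $\sigma_i^2$ be the population least squares coefficient and residual variance. For $\sigma_i>0$ this defines a Gaussian variable $\xi_t$ with

$$
Y_t=X_t\beta_i+\sigma_i\xi_t,\qquad \mathbb E(X_t^\top\xi_t)=0,\qquad \mathbb E\,\xi_t^2=1.\tag{3.1}
$$

Put

$$
a=\max_{i,j}|\sigma_i^2-\sigma_j^2|,\qquad b=\max_{i,j}\|\beta_i-\beta_j\|,\qquad m=|\mathcal E|,\qquad r=\min_{e\in\mathcal E}|e|,
$$

adding an index $n$ when needed. PBP impose the following conditions, for some $k\in\mathbb N$.

- **(C1)** $r_n\to\infty$.
- **(C2)** For large $n$, every segment contains a member of $\mathcal E_n$. Each $\beta_i$ converges, and each $\sigma_i^2$ converges to a positive limit.
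- **(C3,k)** There are constants $c_0,C_0$ such that, for all $n$ and $e\in\mathcal E_n$, the matrix $G_e$ is almost surely invertible and
$$0<c_0\le\mathbb E\big(\lambda_{\min}(G_e)^{2k}\big)\le\mathbb E\big(\lambda_{\max}(G_e)^{2k}\big)\le C_0<\infty .$$

If (C3,k) is imposed on the matrix of all predictors, it passes to the columns in $S$ by eigenvalue interlacing.

### 3.2 Asymptotic results

Write $\omega_n=m_n^{1/k}/\sqrt{r_n}$.

**Theorem 3.1 (detection rate of the decoupled test).** *Suppose that Assumption 1, (C1), (C2) and (C3,k) hold. If $\omega_n=o(a_n+b_n)$, then*

$$\lim_{n\to\infty}\lim_{B\to\infty}\mathbb P(\varphi_{\mathrm{dec},B}=1)=1 .$$

**Theorem 3.2 (detection rate of the combined test).** *Suppose that Assumption 1, (C1), (C2) and (C3,k) hold. If $\omega_n=o(a_n+b_n^2)$, then*

$$\lim_{n\to\infty}\lim_{B\to\infty}\mathbb P(\varphi_{\mathrm{comb},B}=1)=1 .$$

These statements contain Theorems 4.1 and 4.2 of PBP. There, $a_n$ and $b_n$ are the shifts for one pair of segments, so they are at most our maxima, and one of the two terms must dominate $\omega_n$ by itself. Appendix A.2 deduces both theorems from the next result.

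### 3.3 Finite sample result

**Theorem 3.3 (type II error).** *Suppose that Assumption 1 holds, that every segment contains a member of $\mathcal E$, and that for some $K\ge1$,*

$$
\text{all }\sigma_i^2\text{ and all eigenvalues of all }\Sigma_i\text{ lie in }[1/K,\,K].\tag{3.2}
$$

*Let $s_1=\min\{1,b\}$, $s_2=\min\{1,a\}$ and $s_3=\min\{1,a+b^2\}$. There is a constant $C\ge1$, depending only on $p$, $L$ and $K$, such that for all $\alpha\in(0,1)$, $B\in\mathbb N$ and $\ell\in\{1,2,3\}$,*

$$
\mathbb P(\varphi^\alpha_{\ell,B}=0)\le\frac{Cm}{\alpha}\exp\Big(-\frac{r s_\ell^2}{C}\Big).\tag{3.3}
$$

The proof is in Appendix A.1.

**Remark 3.4 (uniformity and logarithmic rate).** Fix $p$, $L$, $K$ and $\alpha$, and let $m_n\ge2$. The bound (3.3) tends to zero as soon as $\sqrt{(\log m_n)/r_n}=o(s_\ell)$. The convergence is uniform in $B$. It is also uniform over all models that satisfy the hypotheses of Theorem 3.3 and have a signal at least this large, which is the type of uniformity considered in Remark 4.3 of PBP.

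**Remark 3.5 (overlapping environments).** The theorems of PBP assume pairwise disjoint environments. Theorem 3.3 does not, so it also covers the collection of all intervals between grid points proposed in their Section 5.1. Take of the order of $\log n$ equidistant grid points, and let the segments grow linearly. By Remark 3.4, signals $s_\ell$ of larger order than $\sqrt{(\log n)(\log\log n)/n}$ are detected.

## 4 Summary

Both detection rates follow from one concentration estimate and the identities (2.2). These identities also show where the two rates come from: a coefficient shift enters $T^1$ linearly and $T^3$ quadratically. The argument uses neither disjointness of the environments nor independence between segments, and it gives an exponential error bound at every sample size.

## A Proofs

We use one elementary fact about the normal distribution. A real Gaussian variable $U$ has the law of $\mu+\tau N$ with $N\sim\mathcal N(0,1)$, and by the Cauchy–Schwarz inequality

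$$
(\mu+\tau N)^2\le(\mu^2+\tau^2)(1+N^2)=\mathbb E(U^2)\,(1+N^2).\tag{A.1}
$$

### A.1 Theorem 3.3

Let $\mathbf Z=\mathbf Z^{(1)}$, and form the $n\times(p+2)$ matrix $\mathbf W=(\mathbf X,\boldsymbol\xi,\mathbf Z)$, with $\boldsymbol\xi$ from (3.1). Put $\Gamma_h=\mathbf W_h^\top\mathbf W_h/|h|$ and

$$
\Omega_x=\big\{\|\Gamma_h-\mathbb E\Gamma_h\|\le x\ \text{ for all }h\in\mathcal E\cup\{[n]\}\big\}.
$$

The theorem follows from two lemmas about this event, stated in Section A.1.1.

**Proof (Theorem 3.3).** The claim is trivial if $s_\ell=0$, so let $s_\ell>0$. Let $M$ count the resamples whose statistic is at least $T_\ell(\mathbf Y)$. The test rejects exactly when $B-M\ge\lceil B(1-\alpha)\rceil$, that is, when $M\le\alpha B$. By Markov's inequality,

$$
\mathbb P(\varphi^\alpha_{\ell,B}=0)\le\frac{\mathbb E M}{\alpha B}=\frac1\alpha\,\mathbb P\big(T_\ell(\mathbf Z)\ge T_\ell(\mathbf Y)\big).
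$$

Take $D$ from Lemma A.2 and $x=s_\ell/(4D^2)\le1/(4K)$. On $\Omega_x$ that lemma gives

$$T_\ell(\mathbf Z)\le \frac{s_\ell}{4D}<\frac{3s_\ell}{4D}\le T_\ell(\mathbf Y).$$

The type II error is therefore at most $\mathbb P(\Omega_x^c)/\alpha$, and Lemma A.1 yields (3.3). $\square$

#### A.1.1 Intermediate results

Both lemmas assume the hypotheses of Theorem 3.3, with at least two segments.

**Lemma A.1 (concentration).** *There is $C_1=C_1(p,L,K)$ such that $\mathbb P(\Omega_x^c)\le C_1m\exp(-rx^2/C_1)$ for all $0<x\le1$.*

**Lemma A.2 (separation).** *There is $D=D(p,K)\ge K$ such that, for $0<x\le1/(4K)$ and $\ell\in\{1,2,3\}$, on $\Omega_x$,*

$$
T_\ell(\mathbf Z)\le Dx\qquad\text{and}\qquad T_\ell(\mathbf Y)\ge s_\ell/D-Dx .
$$

#### A.1.2 Proofs of intermediate results

**Proof (Lemma A.1).** Let $U,V$ be two entries, possibly the same, of one row of $\mathbf W$. Each is Gaussian with second moment at most $K$. The centered variable $Q=(UV-\mathbb E(UV))/(8K)$ satisfies $|Q|\le\frac18+\frac{U^2+V^2}{16K}$. By convexity and (A.1),

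$$
\mathbb E e^{|Q|}\le e^{1/8}\,\mathbb E e^{(1+N^2)/8}=e^{1/4}\sqrt{4/3}<2 .
$$

For $0<\lambda\le1$, the exponential series then gives

$$\mathbb E e^{\pm\lambda Q}\le1+\lambda^2(\mathbb E e^{|Q|}-1)\le e^{\lambda^2}.$$

By Chernoff's bound, a sum of at most $|h|$ independent copies of $Q$ exceeds $2\lambda|h|$ in absolute value with probability at most $2e^{-\lambda^2|h|}$.

Each entry of $\Gamma_h-\mathbb E\Gamma_h$ is $8K/|h|$ times the total of $L+1$ such sums, one for each set $h\cap I_i$. Choose $\lambda=x/(16K(L+1)(p+2))$. If none of the sums exceeds its threshold, then every entry is at most $x/(p+2)$ in absolute value, and $\Omega_x$ occurs. Since $|h|\ge r$, a union bound gives

$$\mathbb P(\Omega_x^c)\le2(m+1)(L+1)(p+2)^2e^{-\lambda^2r}.\qquad\square$$

**Proof (Lemma A.2).** We work on $\Omega_x$. Constants in $O(\cdot)$ depend only on $p$ and $K$.

Let $h\in\mathcal E\cup\{[n]\}$ and $z\in\{\boldsymbol\xi,\mathbf Z\}$. By (3.1) and the independence of $\mathbf Z$ from the data, $\mathbb E\Gamma_h=\operatorname{diag}(\mathbb EG_h,1,1)$. Here $\mathbb EG_h$ is a convex combination of the $\Sigma_i$, so the eigenvalues of $G_h$ lie in $[1/(2K),2K]$. Moreover, $w=\mathbf X_h^\top z_h/|h|$ has norm at most $x$, and $\|z_h\|^2/|h|$ is within $x$ of $1$. Since $\hat\beta_h(z)=G_h^{-1}w$ and $v_h(z)=\|z_h\|^2/|h|-w^\top G_h^{-1}w$, we obtain

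$$
\|\hat\beta_h(z)\|\le2Kx,\qquad|v_h(z)-1|\le x+2Kx^2\le2x\le\tfrac12 .\tag{A.2}
$$

*The resample.* Inserting (A.2) with $z=\mathbf Z$ into (2.2) gives

$$T_1(\mathbf Z)\le6Kx,\qquad T_2(\mathbf Z)\le8x,\qquad T_3(\mathbf Z)\le8x+64K^3x^2 .$$

All three bounds are $O(x)$.

*The data.* Take any two segments, labelled so that $\sigma_i\ge\sigma_j$, and put $a_{ij}=\sigma_i^2-\sigma_j^2$ and $b_{ij}=\|\beta_i-\beta_j\|$. Choose $e,f\in\mathcal E$ with $e\subseteq I_i$ and $f\subseteq I_j$. These sets are disjoint. By (3.1),

$$\hat\beta_e(\mathbf Y)=\beta_i+\sigma_i\hat\beta_e(\boldsymbol\xi),\qquad v_e(\mathbf Y)=\sigma_i^2v_e(\boldsymbol\xi),$$

and likewise for $f$ and $j$. With $\Delta=\hat\beta_e(\mathbf Y)-\hat\beta_f(\mathbf Y)$, it follows from (A.2) and (3.2) that

$$
\Delta=\beta_i-\beta_j+O(x),\qquad\frac{v_e(\mathbf Y)}{v_f(\mathbf Y)}=\frac{\sigma_i^2}{\sigma_j^2}+O(x),\qquad0<v_f(\mathbf Y)\le2K .
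$$

In particular, $\|\Delta\|^2\ge b_{ij}^2/2-O(x^2)$, and $n\,v_{[n]}(\mathbf Y)\ge|f|\,v_f(\mathbf Y)>0$. The pooled fit is at least as good as the fit with coefficient $\beta_1$, so

$$
\sqrt{v_{[n]}(\mathbf Y)}\le\frac{\|\mathbf Y-\mathbf X\beta_1\|}{\sqrt n}\le b\sqrt{\operatorname{tr}G_{[n]}}+\sqrt K\,\frac{\|\boldsymbol\xi\|}{\sqrt n}\le\sqrt{2pK}\,(1+b).
$$

Substituting these estimates into (2.2) yields

$$
\begin{aligned}
T^1_{e,f}(\mathbf Y)&\ge\frac{b_{ij}}{\sqrt{2pK}\,(1+b)}-O(x),\\
T^2_{e,f}(\mathbf Y)&\ge\frac{a_{ij}}K-O(x),\\
T^3_{e,f}(\mathbf Y)&\ge\frac{a_{ij}}K+\frac{b_{ij}^2}{8K^2}-O(x).
\end{aligned}
$$

Now maximize each line over the pairs of segments. The claim follows because $b/(1+b)\ge s_1/2$, $a\ge s_2$, and $\max(a_{ij}+b_{ij}^2)\ge\max\{a,b^2\}\ge s_3/2$. $\square$

### A.2 Theorems 3.1 and 3.2

**Proof (Theorems 3.1 and 3.2).** We first verify (3.2). For large $n$, condition (C2) provides $e\in\mathcal E_n$ with $e\subseteq I_i$. For a unit vector $u\in\mathbb R^p$, the variable $u^\top G_eu$ is the average of the identically distributed variables $(X_tu)^2$, $t\in e$, whose mean is $u^\top\Sigma_iu$. By (C3,k), Minkowski's inequality and (A.1),

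$$
c_0^{1/(2k)}\le\|u^\top G_eu\|_{L^{2k}}\le\|(X_tu)^2\|_{L^{2k}}\le\|1+N^2\|_{L^{2k}}\;u^\top\Sigma_iu .
$$

In the other direction, $u^\top\Sigma_iu\le\mathbb E\lambda_{\max}(G_e)\le C_0^{1/(2k)}$. Together with (C2), this gives (3.2) for all large $n$, with $K$ independent of $n$.

Theorem 3.3 and the inequality $e^{-y}\le k!/y^k$ now show, whenever $s_\ell>0$, that

$$
\sup_{B\ge1}\mathbb P(\varphi^\alpha_{\ell,B}=0)\le\frac{k!\,C^{k+1}}{\alpha}\,\frac{m_n}{(r_ns_\ell^2)^k}\le\frac{k!\,C^{k+1}}{\alpha}\Big(\frac{\omega_n}{s_\ell}\Big)^{2k}.\tag{A.3}
$$

By (C2), the sequences $a_n$ and $b_n$ are bounded. The hypothesis of Theorem 3.2 therefore gives $\omega_n=o(s_3)$, and that of Theorem 3.1 gives $\omega_n=o(\max\{s_1,s_2\})$. For the combined test, apply (A.3) with $\ell=3$. The decoupled test accepts only if both of its parts accept, so apply (A.3), with $\alpha/2$, to the part with the larger signal. In both cases the power tends to one, uniformly in $B$.

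It remains to check that the inner limits in $B$ exist. Given the data, each test compares one or two counts $M$ with a threshold $\alpha'B$, where $\alpha'\in\{\alpha,\alpha/2\}$. The vector of counts is a sum of $B$ i.i.d. vectors of indicators. The law of large numbers decides the comparison in each coordinate whose success probability differs from $\alpha'$. In the remaining coordinates the variance is $\alpha'(1-\alpha')>0$, and the joint central limit theorem applies. Thus the conditional rejection probability converges as $B\to\infty$. By dominated convergence, so does the unconditional one. $\square$
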